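# Sharp accuracy bounds and penalty rules for the ADMM in multi-period sparse behavioral portfolio optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang, Zhu, Guo, Yang and Wu apply the alternating direction method of multipliers (ADMM) to a sparse multi-period portfolio model under cumulative prospect theory. They state that a large fixed penalty $\beta$ gives convergence to a stationary point. We show that this can fail for every $\beta$, and we determine what the unchanged iteration does achieve. We assume positive definite covariance matrices, a wealth target different from the initial wealth, and expected returns that are not all equal in any period. The utility subproblem is solved exactly, or to stationarity by pooling adjacent violators. For large fixed $\beta$ and any starting point, the iterates are bounded. Asymptotically, the constraint violation, the gap to a stationary value and the root-mean-square stationarity error are $O(1/\beta)$. This accuracy is of optimal order. A nondecreasing penalty sequence gives bounded primal iterates with only stationary cluster points, on all such instances, if and only if $\beta_k\to\infty$ and $\sum1/\beta_k=\infty$. If also $\sum1/\beta_k^2<\infty$, the whole primal sequence converges. For $\beta_k=\beta_0\sqrt{k+1}$, the last iterate has objective gap and constraint violation $O(k^{-1/2})$.

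**Keywords:** portfolio optimization; cumulative prospect theory; fused LASSO; ADMM; convergence rate

**Mathematics Subject Classification:** 91G10, 65K05, 90C26

## 1. Introduction

An investor who rebalances over several periods must weigh risk and trading costs against an asymmetric attitude to gains and losses. Corsaro et al. [3] controlled the costs by a fused LASSO penalty, and Wang et al. [1] added a utility taken from cumulative prospect theory (CPT) [2]. They solve the resulting model by an ADMM whose steps are soft-thresholding, a pooling-adjacent-violators (PAV) procedure and one linear solve.

Theorems 1 and 2 of [1] assert convergence to a stationary point for a large fixed penalty, under boundedness and Kurdyka–Łojasiewicz (KL) hypotheses. The proofs rest on Lemma 4 of [1], which bounds a multiplier increment $u$ by a multiple of $\|A^\top u\|$. The constraint matrix $A$ has more rows than columns, so this bound is not available for general $u$. We show that the theorems themselves fail.

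Other ADMM results do not fill the gap. Cui et al. [4] proved that cluster points of a CPT-based ADMM are stationary, assuming bounded multipliers with square-summable increments. Li and Pong [5] and Wang et al. [6] need a surjectivity or range condition, and [5] gives a nonconvergent example without it. Recently, Lin et al. [7] removed this condition for a fixed penalty. They require an error bound and a Lipschitz, weakly convex composite term. The CPT term is not Lipschitz, since its slope at the reference point is infinite. It is usually not weakly convex either, since overweighting good outcomes creates concave kinks at ties. Yuan [8] uses a growing penalty, but also changes the method by smoothing.

Our analysis treats the ADMM as a perturbed subgradient method with step $1/\beta_k$. Guo et al. [9] took a related view of a linearized ADMM. The limit-curve argument comes from [10, 11], and Josz and Lai [12] showed that small constant steps approach the critical set of a coercive tame function. Lai and Song [13] proved that bounded subgradient sequences of locally Lipschitz tame functions converge for steps of order $1/k$; see also Chzhen and Schechtman [14]. From these two papers we take the idea of following projections of the iterates onto strata, and from [13] the form of the diameter estimate. We replace the switching between strata by a single thresholding map, which gives a descent inequality at every step.

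The contributions are as follows. The positive results hold under the conditions in the abstract, or more generally under Assumptions 3.1 and 4.1. None of them assumes bounded iterates or a KL property.

(i) We find the exact order of accuracy of the fixed-penalty method. It is $O(1/\beta)$ for large $\beta$ (Theorem 1). On one instance with exact subproblem solutions, the error is at least $c/(1+\beta)$ for every $\beta$, every starting point and every iteration (Theorem 3).

(ii) We characterize the nondecreasing penalty sequences that guarantee stationarity (Corollary 1).

(iii) For suitably growing penalties, we prove whole-sequence primal convergence and last-iterate rates (Theorem 2). The exponent in the rate $O(k^{-1/2})$ for objective and feasibility does not depend on the instance.

Sections 2 and 3 describe the utility and the model, and Section 4 the method. Section 5 contains the convergence analysis, Section 6 the lower bounds, and Section 7 the conclusion.

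## 2. Cumulative prospect theory

Fix exponents $\alpha,\rho\in(0,1)$, a loss coefficient $\mu>0$ and decision weights $c_i^\pm>0$. With reference point zero, put

$$U_i(t)=\begin{cases}c_i^+t^\rho,&t\ge0,\\-\mu c_i^-(-t)^\alpha,&t<0,\end{cases}\qquad \Omega(y)=-\sum_{i=1}^mU_i(y_{[i]}),$$

where $y_{[1]}\le\dots\le y_{[m]}$ are the sorted entries of $y\in\mathbb R^m$. The weights for gains and losses may coincide.

Call $y$ *regular* if it has no zero entry. For a permutation $\sigma$, let $\Omega_\sigma(y)=-\sum_iU_i(y_{\sigma(i)})$. At a regular point, the Clarke subdifferential is [4]

$$\partial\Omega(y)=\operatorname{conv}\{\nabla\Omega_\sigma(y):y_{\sigma(1)}\le\dots\le y_{\sigma(m)}\}.$$

At other points we set $\partial\Omega(y)=\emptyset$. If $v\in\partial\Omega(y)$, then $-v_j$ is a convex combination of the numbers $U_i'(y_j)$. Hence

$$v_j<0,\qquad |v_jy_j|\le C(1+|y_j|),\qquad |v_j|\to\infty\ \text{ uniformly as }y_j\to0.\tag{2.1}$$

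## 3. Multi-period sparse behavioral portfolio optimization model

Let $w=(w_1,\dots,w_m)$, where $w_j\in\mathbb R^n$ holds the positions in period $j$. That period has expected returns $r_j$ and covariance matrix $H_j$. Set $H=\operatorname{diag}(H_1,\dots,H_m)$, $(Fw)_j=w_{j+1}-w_j$ and $(Gw)_j=r_j^\top w_j$. The feasible set $X=\{w:Ew=b\}$ is given by

$$\mathbf 1^\top w_1=\xi_{\rm init},\qquad \mathbf 1^\top w_{j+1}=(\mathbf 1+r_j)^\top w_j\quad(j<m),\qquad(\mathbf 1+r_m)^\top w_m=\xi_{\rm term}.$$

Write $Mw=(Fw,w,Gw)$, $z=(f,p,y)$ and $g(z)=\tau_2\|f\|_1+\tau_1\|p\|_1+\Omega(y)$, with $\tau_1,\tau_2>0$. The model of [1] is

$$\min_{w\in X}\ \Psi(w):=\tfrac12w^\top Hw+g(Mw).\tag{3.1}$$

We call $z$ regular if $y$ is, and $w$ regular if $Gw$ is.

**Assumption 3.1.** $H$ is positive definite and $X\neq\emptyset$. For each $x\in X$, the rows of $E$ and the rows $G_j$ with $(Gx)_j=0$ are linearly independent.

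**Lemma 1.** *Assumption 3.1 holds if $H$ is positive definite, $\xi_{\rm term}\ne\xi_{\rm init}$, and no $r_j$ is a multiple of $\mathbf 1$.*

*Proof.* Take a vanishing combination of the rows of $E$ and the rows $G_j$, $j\in J$. In period $j$ it reads $-\nu_j\mathbf 1+\nu_{j+1}(\mathbf 1+r_j)+\eta_jr_j=0$, where $\eta_j=0$ for $j\notin J$. Thus $\nu_j=\nu_{j+1}=-\eta_j$, and all coefficients vanish unless $J=\{1,\dots,m\}$. In particular, $E$ has full row rank. On $X$ we have $\sum_j(Gx)_j=\xi_{\rm term}-\xi_{\rm init}\ne0$, which excludes the remaining case. □

**Definition 1.** A point $x\in X$, or the pair $(Mx,x)$, is *stationary* if $Hx=M^\top\lambda+E^\top\nu$ for some multipliers $\nu$ and $\lambda\in-\partial g(Mx)$. Then $\Psi(x)$ is a *stationary value*.

This is the Karush–Kuhn–Tucker (KKT) system of [1, Definition 1], without the misprinted factor $1/2$ in front of $H$. We use two error measures, the first relative to a stationary value $\Psi^*$:

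$$\operatorname{Err}(z,w)=|\Psi(w)-\Psi^*|+\|Mw-z\|+\|Ew-b\|,$$

$$\operatorname{Res}(z,w)=\inf_{x\in X,\ v\in\partial g(Mx),\ \nu}\Big\{\|(z,w)-(Mx,x)\|+\|Hx+M^\top v-E^\top\nu\|\Big\}.$$

## 4. Solving method

### 4.1. The ADMM

The augmented Lagrangian is

$$L_\beta=\tfrac12w^\top Hw+g(z)-\lambda^\top(Mw-z)-\nu^\top(Ew-b)+\tfrac\beta2\big(\|Mw-z\|^2+\|Ew-b\|^2\big),$$

where $\lambda=(\lambda_f,\lambda_p,\lambda_y)$. Throughout, $\{\beta_k\}$ is positive and nondecreasing, $\gamma_k=1/\beta_k$ and $\gamma_\infty=\lim\gamma_k$. For constant $\beta_k$, the following is Algorithm 1 of [1].

**Algorithm 1.** Start from any $(w^0,\lambda^0,\nu^0)$. For $k=0,1,\dots$:

1. Obtain $f^{k+1},p^{k+1}$ by minimizing $L_{\beta_k}(\cdot,w^k,\lambda^k,\nu^k)$ in $f$ and $p$.
2. With $s^k=Gw^k-\gamma_k\lambda_y^k$, obtain $y^{k+1}$ from the subproblem $\min_y\Omega(y)+\frac{\beta_k}2\|y-s^k\|^2$.
3. Let $w^{k+1}$ minimize $L_{\beta_k}(z^{k+1},\cdot,\lambda^k,\nu^k)$.
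4. Set $\lambda^{k+1}=\lambda^k-\beta_k(Mw^{k+1}-z^{k+1})$ and $\nu^{k+1}=\nu^k-\beta_k(Ew^{k+1}-b)$.

We write $\operatorname{Err}_k$ and $\operatorname{Res}_k$ for the errors at $(z^k,w^k)$.

### 4.2. The $y$-subproblem

**Assumption 4.1.** For some constant $C_0$ and all $k$,

$$\beta_k(s^k-y^{k+1})\in\partial\Omega(y^{k+1}),\qquad\|y^{k+1}-s^k\|\le C_0(\gamma_k+\sqrt{\gamma_k}).$$

The inclusion is the stationarity condition in [1, Assumption 5.1]. The inequality replaces the descent condition imposed there.

**Lemma 2.** *There is a $C_0$, depending only on $\Omega$, for which every global minimizer of the subproblem satisfies Assumption 4.1. The inequality also holds for the PAV procedure when each pooled value is a global minimizer of its pooled objective.*

*Proof.* We have $|\Omega(y)-\Omega(s)|\le C(1+\|y-s\|)$. Comparing a minimizer with $s=s^k$ gives the inequality. Raising a zero entry by a small $t>0$ lowers $\Omega$ by at least $ct^\rho$. So a minimizer is regular, and Fermat's rule gives the inclusion.

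For PAV, the same comparison puts each pooled value within $D=C(\gamma_k+\sqrt{\gamma_k})$ of the mean of the sorted $s$ over its block. Adjacent blocks merge only when their values are out of order, and then their means differ by at most $2D$. By induction, $s$ varies by at most $2(m-1)D$ on each block. Hence $\|y-s\|_\infty\le2mD$. □

Such a PAV output is therefore admissible whenever it is stationary for the subproblem. This is the property that [1, Remark 1] quotes from [4].

## 5. Convergence analysis

Assumptions 3.1 and 4.1 hold throughout this section. The positive constants $c,C$ may change from line to line. They depend only on the data, on $C_0$ and, in local statements, on the base point. In Theorem 2 they may also depend on the run.

### 5.1. Preliminaries

Let $K=M^\top M\succeq I$. On portfolios we use the inner product $\langle u,u'\rangle=u^\top Ku'$ and the norm $|u|=\|Mu\|$. Let $P_L$ be the orthogonal projection onto a subspace $L$, and let $x^k$ be the projection of $w^k$ onto $X$. The optimality conditions of steps 1 and 2 give

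$$v^k:=\beta_k(Mw^k-z^{k+1})-\lambda^k\in\partial g(z^{k+1}).$$

With $\gamma_{-1}=\gamma_0$, define

$$d^k=P_{\ker E}K^{-1}(Hw^{k+1}+M^\top v^k),\qquad h_k=\gamma_k(1+\|v^k\|+|w^{k+1}|),$$

$$e_k=\big(|w^k-x^k|^2+\|\gamma_{k-1}\nu^k\|^2\big)^{1/2},\qquad \varepsilon_k=|x^{k+1}-x^k|+|w^{k+1}-x^k|+\|z^{k+1}-Mx^k\|.$$

**Lemma 3.** *There is a $q\in(0,1)$ such that*

$$x^{k+1}=x^k-\gamma_kd^k,\qquad\lambda^{k+1}=-v^k-\beta_kM(w^{k+1}-w^k),\tag{5.1}$$

$$e_{k+1}\le qe_k+Ch_k,\qquad\varepsilon_{k+1}\le C(h_{k+1}+h_k+e_k).\tag{5.2}$$

*Proof.* The formula for $\lambda^{k+1}$ follows from step 4. Step 3 gives $Hw^{k+1}=M^\top\lambda^{k+1}+E^\top\nu^{k+1}$, so

$$K(w^{k+1}-w^k)+\gamma_k(Hw^{k+1}+M^\top v^k)=\gamma_kE^\top\nu^{k+1}.\tag{5.3}$$

Applying $P_{\ker E}K^{-1}$ proves (5.1). With $u^k=w^k-x^k$ and $\zeta^k=\gamma_{k-1}\nu^k$, the orthogonal component of (5.3) and step 4 give

$$u^{k+1}-K^{-1}E^\top\zeta^{k+1}=u^k+O(h_k),\qquad\zeta^{k+1}+Eu^{k+1}=(\gamma_k/\gamma_{k-1})\zeta^k.$$

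The map $S(u,\zeta)=(-K^{-1}E^\top\zeta,Eu)$ is skew-adjoint and injective on pairs with $u\perp\ker E$. Hence $q=\|(I+S)^{-1}\|<1$. Since $\gamma_k\le\gamma_{k-1}$, the first bound in (5.2) follows. The second follows from the first, from $|x^{k+1}-x^k|\le Ch_k$, and from

$$z^{k+1}-Mw^k=\gamma_k(v^{k-1}-v^k)+(\gamma_k/\gamma_{k-1})M(w^k-w^{k-1}).\qquad\square$$

Let $\mathcal L$ consist of the linear forms $\pm f_i$, $\pm p_i$ and $y_i-y_j$ in $z$. Write $z'\preceq z$ if $\ell(z')>0$ implies $\ell(z)>0$ for every $\ell\in\mathcal L$. Note that $z'\preceq z$ for all $z$ near a given $z'$.

**Lemma 4.** *Let $z,z',z''$ lie in a small neighborhood of a regular point, with $z',z''\preceq z$. For every $v\in\partial g(z)$,*

$$|g(z'')-g(z')-v^\top(z''-z')|\le C(\|z'-z\|+\|z''-z\|)\|z''-z'\|,\tag{5.4}$$

$$\operatorname{dist}(v,\partial g(z'))\le C\|z'-z\|.\tag{5.5}$$

*Proof.* A subgradient of an $\ell_1$ term at $z$ is also a subgradient at $z'$ and $z''$, so these terms contribute no error. Every permutation that sorts $y$ also sorts $y'$ and $y''$. Apply Taylor's theorem to the corresponding smooth functions $\Omega_\sigma$ and take convex combinations. □

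For regular $x\in X$, put

$$T(x)=\{u\in\ker E:\ \ell(Mu)=0\text{ for all }\ell\in\mathcal L\text{ with }\ell(Mx)=0\}.$$

The restriction of $\Psi$ to $x+T(x)$ is analytic near $x$. Denote its gradient by $\operatorname{grad}\Psi(x)$. By (5.4), it equals $P_{T(x)}K^{-1}(Hx+M^\top v)$ for every $v\in\partial g(Mx)$, so it vanishes at stationary points. By (5.5), near a regular point,

$$|P_{T(x)}d^k-\operatorname{grad}\Psi(x)|\le C(|x-x^k|+\varepsilon_k)\quad\text{whenever }Mx\preceq z^{k+1}.\tag{5.6}$$

**Lemma 5.** *For each regular $\bar x\in X$ there is a $\theta\in[1/2,1)$ such that*

$$|\Psi(x)-\Psi(\bar x)|^\theta\le C|\operatorname{grad}\Psi(x)|\quad\text{for }x\in X\text{ near }\bar x.$$

*One can take $\theta=1/2$ under quadratic growth, that is, if $\Psi(x)-\Psi(\bar x)\ge c|x-\bar x|^2$ for $x\in X$ near $\bar x$.*

*Proof.* Given $x$, fix the signs in the $\ell_1$ terms and a sorting permutation. This defines a function $\psi$, analytic near $\bar x$, that agrees with $\Psi$ near $x$ in $x+T(x)$. Since $M\bar x\preceq Mx$, we have $\psi(\bar x)=\Psi(\bar x)$ and $\bar x\in x+T(x)$. Only finitely many pairs $(\psi,T)$ occur. Łojasiewicz's inequality [16] says that an analytic function satisfies $|\psi-\psi(\bar x)|^\theta\le C|\nabla\psi|$ near $\bar x$, for some $\theta\in[1/2,1)$. Apply it to each $\psi|_{\bar x+T}$ and take the largest exponent.

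Suppose quadratic growth holds but $\theta=1/2$ fails along $x_i=\bar x+u_i\to\bar x$. We may assume that $(\psi,T)$ is fixed. The gradient of $\psi|_{\bar x+T}$ then vanishes at $\bar x$. Therefore $\Psi(x_i)-\Psi(\bar x)=O(|u_i|^2)$ and

$$\langle\operatorname{grad}\Psi(x_i),u_i\rangle=2(\Psi(x_i)-\Psi(\bar x))+O(|u_i|^3)\ge c|u_i|^2,$$

a contradiction. □

The next lemma extends soft-thresholding to an arbitrary arrangement of hyperplanes.

**Lemma 6.** *Let $\mathcal A=-\mathcal A$ be a finite set of unit vectors in a Euclidean space of dimension $n_0$. Let $L(x)$ be the intersection of the hyperplanes $a^\perp$, $a\in\mathcal A$, that contain $x$. There are a constant $\kappa_0>0$ and maps $\pi_\delta$, $\delta>0$, with the following properties.*

*(i) $|\pi_\delta(x)-x|\le\delta$. For $a\in\mathcal A$, $\langle a,\pi_\delta(x)\rangle>0$ implies $\langle a,x\rangle\ge\kappa_0\delta$.*

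*(ii) If $x'=x-\gamma d$ with $\gamma>0$, there is an $R\ge0$ such that*

$$\langle d,\pi_\delta(x')-\pi_\delta(x)\rangle=-\gamma R^2,\qquad|\pi_\delta(x')-\pi_\delta(x)|\le\gamma R.$$

*(iii) In (ii), there is a point $\hat x$ with $|\hat x-\pi_\delta(x)|\le n_0\delta$ and $|\langle d,\pi_\delta(x)-\hat x\rangle|\le2n_0\delta R$. For $a\in\mathcal A$, $\langle a,\hat x\rangle>0$ implies $\langle a,\pi_\delta(x)\rangle>0$. Either $\hat x=0$ or $|P_{L(\hat x)}d|\le2R$.*

*Proof.* By scaling, take $\delta=1$. A *flat* is an intersection of hyperplanes $a^\perp$, the whole space included. Let $\kappa$ be the least nonzero value of $|P_La|$ over flats $L$ and $a\in\mathcal A$, with $\kappa=1$ if there is none. Put $\eta=\kappa^2/10$ and

$$\mathcal B=\{u:|P_Lu|^2\le1-\eta^{\dim L}\text{ for every nonzero flat }L\}.$$

Let $u$ be the projection of $x$ onto $\mathcal B$, and set $\pi(x)=x-u$. Then $|u|<1$. Call $L$ *active* if its constraint is tight at $u$. Slater's condition holds at the origin, so

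$$\pi(x)=\sum_{L\text{ active}}t_LP_Lu,\qquad t_L\ge0.$$

Let $L$ be active, of dimension $i$. Then $|u-P_Lu|\le\eta^{i/2}$. If $P_La\ne0$, the flat $L'=L\cap a^\perp$ has dimension $i-1$, and

$$|\langle a,P_Lu\rangle|=|P_La|\big(|P_Lu|^2-|P_{L'}u|^2\big)^{1/2}\ge\kappa(\eta^{i-1}-\eta^i)^{1/2}\ge3\eta^{i/2}.$$

In that case $\langle a,u\rangle$ has the same sign as $\langle a,P_Lu\rangle$, and $|\langle a,u\rangle|\ge2\eta^{i/2}$. So all nonzero terms of $\langle a,\pi(x)\rangle$ have the sign of $\langle a,u\rangle$. This proves (i) with $\kappa_0=2\eta^{n_0/2}$.

The active flats form a chain. Otherwise there are active flats $L\not\subset L''$ with $i=\dim L\le\dim L''$, and some $a\perp L''$ has $P_La\neq0$. Then $|\langle a,u\rangle|\le|u-P_{L''}u|\le\eta^{i/2}$, a contradiction.

For (ii), let $\Delta u$ and $\Delta\pi$ be the increments from $x$ to $x'$, so that $\Delta u+\Delta\pi=-\gamma d$. The projection inequality at $x'$ gives $\langle\pi(x'),\Delta u\rangle\ge0$. For $L$ active at $u$, we have $2\langle P_Lu,\Delta u\rangle+|P_L\Delta u|^2\le0$. Hence

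$$\gamma^2R^2:=\langle\Delta\pi,\Delta\pi+\Delta u\rangle\ge|\Delta\pi|^2+\tfrac12\sum_Lt_L|P_L\Delta u|^2,$$

which proves (ii). Since $\gamma^2|P_Ld|^2\le3(|\Delta\pi|^2+\frac12|P_L\Delta u|^2)$, we also get

$$\min\{t_L,1\}\,|P_Ld|^2\le3R^2.\tag{5.7}$$

For (iii), put $\hat x=\sum_{t_L\ge1}t_LP_Lu$. At most $n_0$ terms are dropped, and each has $t_L|P_Ld|\le2R$ by (5.7). This gives the two bounds, and the common sign of the terms gives the implication. If $\hat x\ne0$, let $L$ be the largest flat with $t_L\ge1$. Then $\hat x\in L$, and $\langle a,\hat x\rangle\ne0$ whenever $P_La\ne0$. Thus $L(\hat x)=L$, and (5.7) gives $|P_Ld|\le2R$. □

### 5.2. Boundedness and attraction

The subgradients $v^k$ have no bound independent of $\beta_k$, because of the infinite slope at the reference point. A bounded auxiliary function absorbs their effect.

**Lemma 7.** *There are $\bar\gamma,R_0,C>0$ such that every run with $\sum\gamma_k=\infty$ and $\gamma_\infty\le\bar\gamma$ satisfies $|x^k|\le R_0$ for large $k$, and $\limsup(h_k+\varepsilon_k)\le C\sqrt{\gamma_\infty}$.*

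*Proof.* We take $\bar\gamma$ small and $k$ large throughout. Fix $x^\circ\in X$, put $a_k=|x^k-x^\circ|$, and choose $\kappa>0$ with $H\succeq\kappa K$.

*Step 1: the steps are small.* Assumption 4.1 gives $\gamma_k\|v^k\|\le C\sqrt{\gamma_k}$. The inner product of (5.1) with $x^{k+1}-x^\circ$, and then (5.2), yield

$$(1+\kappa\gamma_k)a_{k+1}\le a_k+C\gamma_ke_{k+1}+C\sqrt{\gamma_k},$$
$$e_{k+1}\le qe_k+C_1\gamma_k(a_{k+1}+e_{k+1})+C\sqrt{\gamma_k}.$$

Add $\kappa/(2C_1)$ times the second inequality to the first. For $N_k=a_k+\kappa qe_k/(2C_1)$ and small $\gamma_k$, this gives $(1+\kappa\gamma_k/2)N_{k+1}\le N_k+C\sqrt{\gamma_k}$. Therefore

$$(1+\kappa\gamma_k/2)\sqrt{\gamma_k}N_{k+1}\le\sqrt{\gamma_{k-1}}N_k+C\gamma_k.$$

Since $\sum\gamma_k=\infty$, we get $\limsup\sqrt{\gamma_k}N_{k+1}\le C$. So $h_k\le C\sqrt{\gamma_k}$ eventually, and (5.2) bounds $\limsup\varepsilon_k$.

*Step 2: the auxiliary function.* Let $\mathcal J$ be the family of index sets $J$ such that $G_Jx=0$ for some $x\in X$. For $J\notin\mathcal J$, we have $\|G_Jx\|\ge c_0>0$ on $X$. For $J\in\mathcal J$ and $\vartheta>0$, put $X_J=\{x\in X:G_Jx=\vartheta\mathbf 1\}$. By Assumption 3.1, there is a $\Lambda\ge1$, independent of $\vartheta$, with

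$$\Lambda^{-1}\|G_Jx-\vartheta\mathbf 1\|^2\le\operatorname{dist}(x,X_J)^2\le\Lambda\|G_Jx-\vartheta\mathbf 1\|^2\qquad(x\in X).$$

With $B=6\Lambda^2$, define

$$V(x)=\min_{J\in\mathcal J}\{\operatorname{dist}(x,X_J)^2-\vartheta^2B^{|J|}\}.$$

The choice $J=\emptyset$ shows that $-\vartheta^2B^m\le V<0$ on $X$.

For a small fixed $\vartheta$, every minimizing $J$ contains all $j$ with $|(Gx)_j|\le\vartheta/2$. Indeed, suppose it omits such a $j$, and let $J'=J\cup\{j\}$. Since $V(x)<0$,

$$\|G_{J'}x-\vartheta\mathbf 1\|^2\le\Lambda\vartheta^2B^{|J|}+\tfrac94\vartheta^2\le4\Lambda\vartheta^2B^{|J|}.$$

For small $\vartheta$ this forces $J'\in\mathcal J$. The value of $J'$ is then at most $(4\Lambda^2-B)\vartheta^2B^{|J|}<-\vartheta^2B^{|J|}$, contradicting minimality.

Take a minimizing $J$ at $x^k$, and let $u$ be $x^k$ minus its projection onto $X_J$. Then $|u|\le C$ and

$$V(x^{k+1})-V(x^k)\le-2\gamma_ku^\top(Hw^{k+1}+M^\top v^k)+Ch_k^2.$$

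If $|(Gx^k)_j|\le\vartheta/2$, then $(Gu)_j\le-\vartheta/2$, and $v^k_{y,j}<0$ by (2.1). For the other $j$, Step 1 gives $|y_j^{k+1}|\ge\vartheta/4$, so $|v^k_{y,j}|\le C$. Since $h_k$ is small, we obtain

$$V(x^{k+1})-V(x^k)\le-\tfrac\vartheta2h_k+C\gamma_k(1+a_k).\tag{5.8}$$

*Step 3: boundedness.* By (2.1), $|(v^k)^\top z^{k+1}|\le C(1+a_k)$. Also $\|M(x^k-x^\circ)-z^{k+1}\|\le C$. Expanding (5.1) therefore gives

$$a_{k+1}^2\le a_k^2-2\kappa\gamma_ka_k^2+C\gamma_k(1+a_k)+C_2h_k.$$

By (5.8), $W_k=a_k^2+(2C_2/\vartheta)V(x^k)$ satisfies $W_{k+1}\le(1-\kappa\gamma_k)W_k+C\gamma_k$. Hence $\limsup W_k\le C/\kappa$, and $V$ is bounded. □

Let $\mathcal S$ be the set of stationary points with $|x|\le R_0$.

**Lemma 8.** *The set $\mathcal S$ is nonempty and compact, and $\Psi(\mathcal S)$ is finite. For each $\eta>0$ there is a $\gamma_\eta>0$ such that every run with $\sum\gamma_k=\infty$ and $\gamma_\infty\le\gamma_\eta$ satisfies $\operatorname{dist}(x^k,\mathcal S)\le\eta$ for large $k$.*

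*Proof. Step 1: nonregular points.* Let $\bar x\in X$ have $J=\{j:(G\bar x)_j=0\}\ne\emptyset$. Let $u$ be the least-norm solution of $Eu=0$, $G_Ju=\mathbf 1$. It is orthogonal to $\ker E\cap\ker G_J$. By (2.1), for $(z,w)$ near $(M\bar x,\bar x)$ and $v\in\partial g(z)$,

$$-u^\top(Hw+M^\top v)\ge\sum_{j\in J}|v_{y,j}|-C\ge\tfrac12(1+\|v\|+|w|).\tag{5.9}$$

So there are no stationary points near $\bar x$. Together with (5.5), this shows that $\mathcal S$ is compact. By Lemma 5, $\Psi$ is locally constant on $\mathcal S$, so $\Psi(\mathcal S)$ is finite.

*Step 2: limit curves.* Consider a sequence of runs with $\sum\gamma_k=\infty$ whose values $\gamma_\infty$ tend to zero. By Lemma 7, we can pass to tails on which $|x^k|\le R_0$ and the suprema of $h_k+\varepsilon_k$ tend to zero. Interpolate each tail linearly, giving step $k$ the duration $h_k$. These curves on $[0,\infty)$ are uniformly Lipschitz. Let $x(\cdot)$ be a locally uniform subsequential limit. We claim that $\Psi(x(t))$ is nonincreasing, and that $x(0)\in\mathcal S$ if $\Psi(x(t))$ is constant on some $[0,t_1]$ with $t_1>0$.

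Suppose $\bar x=x(t_0)$ is not regular, and take $J,u$ as in Step 1. By (5.9), $\langle u,x^{k+1}-x^k\rangle\ge h_k/2$ near $\bar x$. So $\langle u,x(t)\rangle$ is strictly increasing near $t_0$. The orthogonality of $u$ gives $G_Jx(t)\ne0$ for nearby $t\neq t_0$. There are finitely many sets $J$, so the nonregular times form a countable closed set.

For almost every $t$, the point $x(t)$ is regular and $\dot x(t)\in T(x(t))$. This holds because each Lipschitz function $\ell(Mx(t))$ has derivative zero almost everywhere on its zero set. Fix such a $t$. Sum (5.6), with $x=x(t)$ and weights $\gamma_k\le h_k$, over the steps in $[t,t']$. Pass to the limit curve and let $t'\downarrow t$. This gives $\dot x(t)=-s\operatorname{grad}\Psi(x(t))$ for some $s\in[0,1]$. Hence

$$\frac d{dt}\Psi(x(t))=-s|\operatorname{grad}\Psi(x(t))|^2\le-|\dot x(t)|^2.$$

Thus $\Psi(x(t))$ is continuous and locally nonincreasing off a countable closed set, so it is nonincreasing.

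If it is constant on $[0,t_1]$, then $x(t)$ equals a regular point $\bar x$ there. The corresponding steps satisfy $h_k\le C\gamma_k$, so $\sum\gamma_k\ge ct_1$, while $\sum\gamma_kd^k\to0$. By (5.5) and convexity, the weighted means of $v^k$ cluster at some $v\in\partial g(M\bar x)$. Then $H\bar x+M^\top v\in\operatorname{range}E^\top$, which proves the claim.

*Step 3: attraction.* If the last assertion fails, there are runs as in Step 2 with cluster points that converge to some $\bar x\notin\mathcal S$. Starting the tails near these cluster points gives a limit curve with $x(0)=\bar x$. By Step 2, $\Psi(x(1))<\Psi(\bar x)$. Choose $l<l'$ strictly between these values, with $l\notin\Psi(\mathcal S)$.

All but finitely many of the tails fall below the level $l$ and later exceed $l'$. Restart each at its last iterate with $\Psi\le l$ before it next exceeds $l'$. By uniform continuity, the ascent lasts at least a fixed time $t_1>0$. A new limit curve therefore has $\Psi(x(0))=l$ and $\Psi(x(t))\ge l$ on $[0,t_1]$. Step 2 gives $l\in\Psi(\mathcal S)$, a contradiction. In particular, $\mathcal S\neq\emptyset$. □

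### 5.3. A descent inequality

**Lemma 9.** *Let $\bar x\in X$ be regular, let $\theta$ be as in Lemma 5, and put $\varphi(s)=\operatorname{sign}(s)|s|^{1-\theta}$. There is an $r_0>0$ such that the following hold for $0<\delta\le r_0$.*

*(i) For each $x\in X$ with $|x-\bar x|\le2r_0$, there is a point $\Pi_\delta(x)\in X$ within $C\delta$ of $x$ such that $M\Pi_\delta(x)\preceq z$ whenever $\|z-Mx\|\le\delta$.*

*(ii) Suppose that $\gamma_k\le1$, $\varepsilon_k\le\delta$ and $|x^k-\bar x|\le r_0$ for $i\le k<j$. Put $\tilde x^k=\Pi_\delta(x^k)$ and $\Phi_k=\Psi(\tilde x^k)-\Psi(\bar x)$. Then there are $R_k\ge0$ with*

$$|\tilde x^{k+1}-\tilde x^k|\le\gamma_kR_k,\qquad\Phi_{k+1}\le\Phi_k-\tfrac12\gamma_kR_k^2+C\gamma_k\delta^2,\qquad|\Phi_k|^\theta\le C(R_k+\delta).\tag{5.10}$$

*Moreover, with $t=\sum_{k=i}^{j-1}\gamma_k$ and $\Delta_k=\Psi(x^k)-\Psi(\bar x)$,*

$$|x^j-x^i|\le C_*\big(\varphi(\Delta_i)-\varphi(\Delta_j)\big)+C(\delta^{1-\theta}+\delta t),\tag{5.11}$$

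$$\Delta_j\le C(\delta+1/t),\qquad\Delta_i\ge-C(\delta+1/t).\tag{5.12}$$

*The constants $C_*,C$ do not depend on $\delta$, $i$, $j$ or the run.*

*Proof.* Take $r_0$ so small that all points below lie in a neighborhood where Lemmas 4 and 5 apply and $\Psi$ is Lipschitz and varies by at most 1. We also require that forms not vanishing at $M\bar x$ keep their signs there.

(i) For each $\ell\in\mathcal L$ with $\ell(M\bar x)=0$, write $\ell(Mu)=\langle a_\ell,u\rangle$ on $\ker E$. Apply Lemma 6 in $\ker E$ to the normalized nonzero $a_\ell$. Put $\Pi_\delta(x)=\bar x+\pi_{C_1\delta}(x-\bar x)$, with $C_1$ large. For such an $\ell$, $\ell(M\Pi_\delta(x))>0$ implies $\ell(Mx)\ge|a_\ell|\kappa_0C_1\delta>2\delta$, and hence $\ell(z)>0$.

(ii) Both $Mx^k$ and $Mx^{k+1}$ lie within $\delta$ of $z^{k+1}$. So $M\tilde x^k,M\tilde x^{k+1}\preceq z^{k+1}$. Let $R_k$ be given by Lemma 6(ii). By (5.4),

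$$\Phi_{k+1}-\Phi_k\le\langle d^k,\tilde x^{k+1}-\tilde x^k\rangle+C\delta|\tilde x^{k+1}-\tilde x^k|\le-\gamma_kR_k^2+C\delta\gamma_kR_k.$$

This proves the first two parts of (5.10).

Let $\hat x$ be the point from Lemma 6(iii), translated by $\bar x$. Then $M\hat x\preceq z^{k+1}$, and (5.4) gives $|\Psi(\tilde x^k)-\Psi(\hat x)|\le C(\delta R_k+\delta^2)$. Also $T(\hat x)=L(\hat x-\bar x)$. So either $\hat x=\bar x$, or (5.6) gives $|\operatorname{grad}\Psi(\hat x)|\le C(R_k+\delta)$. By Lemma 5 and $\theta\ge1/2$,

$$|\Phi_k|^\theta\le|\Psi(\hat x)-\Psi(\bar x)|^\theta+|\Psi(\tilde x^k)-\Psi(\hat x)|^{1/2}\le C(R_k+\delta).$$

To prove (5.11), put $\varphi_\delta(s)=(1-\theta)\int_0^s(|u|^\theta+\delta)^{-1}du$ and fix a large $C_2$. If $R_k\ge C_2\delta$, then $\Phi_k-\Phi_{k+1}\ge\gamma_kR_k^2/4$, and this quantity is at most 1. On $[\Phi_k-\gamma_kR_k^2/4,\Phi_k]$ we then have $|u|^\theta+\delta\le CR_k$. Thus $\varphi_\delta(\Phi_k)-\varphi_\delta(\Phi_{k+1})\ge\gamma_kR_k/C_*$. If $R_k<C_2\delta$, then $\varphi_\delta(\Phi_{k+1})-\varphi_\delta(\Phi_k)\le C\gamma_k\delta$. In both cases,

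$$\gamma_kR_k\le C_*\big(\varphi_\delta(\Phi_k)-\varphi_\delta(\Phi_{k+1})\big)+C\gamma_k\delta.\tag{5.13}$$

For $|s|\le1$,

$$|\varphi_\delta(s)-\varphi(s)|\le\int_0^\delta u^{-\theta}du+\delta\int_\delta^1u^{-2\theta}du\le C\delta^{1-\theta}.$$

Also $|\Phi_k-\Delta_k|\le C\delta$, and $\varphi$ is $(1-\theta)$-Hölder. Summing (5.13) proves (5.11).

Finally, since $|\Phi_k|\le1$, (5.10) gives $\Phi_{k+1}\le\Phi_k-c\gamma_k\Phi_k^2$ whenever $|\Phi_k|\ge C_3\delta$, for a large $C_3$ and some $c\le1$. If some $\Phi_k\le C_3\delta$, then $\Phi_j\le C_3\delta+C\delta^2$. Otherwise $1/\Phi_{k+1}\ge1/\Phi_k+c\gamma_k$ throughout, so $\Phi_j\le1/(ct)$. If $\Phi_i\le-C_3\delta$, then $\Phi_k$ keeps decreasing and $1/|\Phi_{k+1}|\le1/|\Phi_k|-c\gamma_k/2$. Hence $|\Phi_i|\le2/(ct)$. This proves (5.12). □

**Lemma 10.** *There are an $\eta>0$ and a finite set $\mathcal S'\subset\mathcal S$ with the following property. Suppose that $\gamma_k\le1$, $\varepsilon_k\le\eta$ and $\operatorname{dist}(x^k,\mathcal S)\le\eta$ for all $k\ge k_0$. Then $h_k\le C\gamma_k$ for $k\ge k_0$. Moreover, there is a $\Psi^*\in\Psi(\mathcal S)$ such that, whenever*

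$$k_0\le i<j,\qquad\max_{i\le k<j}\varepsilon_k\le\delta\le\eta,\qquad0<\delta\sum_{k=i}^{j-1}\gamma_k\le\eta,$$

*Lemma 9(ii) applies with some $\bar x\in\mathcal S'$ satisfying $\Psi(\bar x)=\Psi^*$.*

*Proof.* The compact set $\mathcal S$ consists of regular points, so $\|v^k\|\le C$ for small $\eta$. Since $\Psi(\mathcal S)$ is finite and the steps are at most $\eta$, all points of $\mathcal S$ within $\eta$ of the tail have one value $\Psi^*$. Hence $|\Psi(x^k)-\Psi^*|\le C\eta$.

Cover $\mathcal S$ by finitely many balls with centers $\bar x\in\mathcal S$ and radii $r_0(\bar x)/4$. For small $\eta$, the point $x^i$ is within $r_0/2$ of a center, and Lemma 5 gives $\Psi(\bar x)=\Psi^*$. By induction on $k\le j$, (5.11) gives $|x^k-x^i|\le C\eta^{1-\theta}\le r_0/2$. □

### 5.4. Convergence

**Theorem 1 (fixed penalty).** *Under Assumptions 3.1 and 4.1, there are constants $\bar\beta$ and $C$, depending only on the data and $C_0$, with the following property. For every constant penalty $\beta\ge\bar\beta$ and every starting point, the primal and dual iterates are bounded, and for some stationary value $\Psi^*$,*

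$$\limsup_{k\to\infty}\operatorname{Err}_k\le\frac C\beta,\qquad\limsup_{k\to\infty}\Big(\frac1k\sum_{l=1}^k\operatorname{Res}_l^2\Big)^{1/2}\le\frac C\beta,\qquad\limsup_{k\to\infty}\operatorname{Res}_k\le\frac C{\sqrt\beta}.$$

*As $\beta\to\infty$, the cluster points of $\{w^k\}$ approach the stationary set, uniformly in the starting point.*

*Proof.* Put $\gamma=1/\beta$. By Lemmas 7 and 8, Lemma 10 applies for large $\beta$. Then (5.2) gives $\varepsilon_k\le\delta:=C\gamma$ for large $k$. Boundedness follows from Lemma 7, (5.1) and (5.3). The last assertion follows from Lemma 8.

A *block* consists of $\lceil\beta\rceil$ consecutive steps, so its step sizes sum to a number in $[1,2]$. A *window* consists of $N=\lfloor\eta/(2\delta)\rfloor$ consecutive blocks, so its total step size satisfies $c/\delta\le t\le\eta/\delta$. By Lemma 10, Lemma 9(ii) applies to every late window. Each large index begins one window and ends another. Hence (5.12) gives $|\Psi(x^k)-\Psi^*|\le C\delta$. Together with $\varepsilon_k\le\delta$, this proves the first bound.

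Summing (5.10) over a window now gives $\sum\gamma R_k^2\le C\delta$. For each of its blocks, put $D=\delta+\sum_{\rm block}\gamma R_k$. By the Cauchy–Schwarz inequality,

$$\sum_{\rm blocks}D^2\le2N\delta^2+4\sum_{\rm window}\gamma R_k^2\le C\delta\le C'N\delta^2.\tag{5.14}$$

In particular, $D\le C\sqrt\delta$ is small.

Consider a block starting at $i$. All its pairs $(z^{k+1},w^{k+1})$ lie within $CD$ of $(Mx^i,x^i)$. Lemma 9(i), with $CD$ in place of $\delta$, gives a point $x'\in X$ within $C'D$ of $x^i$ such that $Mx'\preceq z^{k+1}$ throughout the block. By (5.5), the block mean of $v^k$ is within $CD$ of some $v\in\partial g(Mx')$. By (5.1), the block mean of $d^k$ has norm at most $CD$. So $Hx'+M^\top v$ is within $CD$ of $\operatorname{range}E^\top$. Thus $\operatorname{Res}_{k+1}\le CD$ on the block, and (5.14) proves the other two bounds. □

**Theorem 2 (growing penalty).** *Let Assumptions 3.1 and 4.1 hold, and let $\{\beta_k\}$ be nondecreasing with $\beta_k\to\infty$ and $\sum1/\beta_k=\infty$. For every starting point:*

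*(i) The sequence $\{(z^k,w^k)\}$ is bounded, its cluster points are stationary, and $\Psi(w^k)$ converges to a stationary value $\Psi^*$.*

*(ii) If $\beta_k=\beta_0(k+1)^a$ with $0<a\le1/2$, then $\operatorname{Err}_k=O(k^{-a})$.*

*(iii) If $\sum1/\beta_k^2<\infty$, then $(z^k,w^k)$ converges to a stationary pair $(Mw^*,w^*)$. The averages $\sum_{l<k}\gamma_l(\lambda^{l+1},\nu^{l+1})/\sum_{l<k}\gamma_l$ are bounded, and their cluster points are multipliers for $w^*$. If $\beta_k=\beta_0(k+1)^a$ with $1/2<a<1$, the primal error is $O(k^{-s})$ for some $s>0$.*

*(iv) If $\beta_k=\beta_0(k+1)^a$ with $0<a<1$ and quadratic growth holds at a cluster point $w^*$, then $\|(z^k,w^k)-(Mw^*,w^*)\|=O(k^{-a})$.*

*Proof.* (i) This follows from Lemmas 7 and 8, since $\varepsilon_k\to0$ and $\Psi(\mathcal S)$ is finite.

For the remaining parts, Lemma 10 and (5.2) give

$$\varepsilon_k\le\delta_k:=C\max_{l\le k}q^{(k-l)/2}\gamma_l,\qquad C\ge1.$$

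The sequence $\{\delta_k\}$ is nonincreasing, and $\sum\delta_k^2\le C\sum\gamma_k^2$. For $\beta_k=\beta_0(k+1)^a$, we have $\delta_k=O(k^{-a})$.

(ii) Use the two windows of $\lfloor ck^{2a}\rfloor$ steps that end and begin at $k$, with $\delta=Ck^{-a}$. For small $c$ they lie in $[k/2,2k]$, satisfy the conditions of Lemma 10, and have $t\ge c'k^a$. Now apply (5.12).

(iii) Use Lemma 9 at a cluster point $w^*$. Suppose that $i$ is large and $|x^k-w^*|\le r_0$ for $i\le k<j$. Split these indices into the intervals on which $2^{-l-1}\delta_i<\delta_k\le2^{-l}\delta_i$. Apply (5.11) on each with $\delta=2^{-l}\delta_i$. The $\varphi$ terms telescope, so

$$|x^j-x^i|\le C_*\big(\varphi(\Delta_i)-\varphi(\Delta_j)\big)+C\Big(\delta_i^{1-\theta}+\sum_{k\ge i}\delta_k^2\Big).\tag{5.15}$$

The right side tends to zero as $i\to\infty$, uniformly in $j$. We conclude by the trapping argument of [15]. Choose a large $i$ with $|x^i-w^*|\le r_0/2$. By induction, all later iterates stay within $r_0$ of $w^*$. Then (5.15) shows that $\{x^k\}$ is Cauchy.

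By (5.1), $\sum_{l<k}\gamma_l\lambda^{l+1}=-\sum_{l<k}\gamma_lv^l-M(w^k-w^0)$. So by (5.5), the averages of $\lambda$ approach the compact convex set $-\partial g(Mw^*)$. Averaging $Hw^{l+1}=M^\top\lambda^{l+1}+E^\top\nu^{l+1}$ proves the assertion about multipliers.

For $1/2<a<1$, apply (5.12) between $\lfloor k/2\rfloor$ and $k$ to get $\Delta_k\le Ck^{a-1}$. Letting $j\to\infty$ in (5.15) gives the rate, with $s=\min\{2a-1,(1-a)(1-\theta)\}$.

(iv) The cluster set is connected and $\Psi$ is constant on it, so it equals $\{w^*\}$. Apply (5.10) between $\lfloor k/2\rfloor$ and $k$, with $\theta=1/2$ and $\delta=Ck^{-a}$. This gives $0\le\Phi_{l+1}\le(1-c\gamma_l)\Phi_l+C\gamma_l\delta^2$. Hence $\Phi_k\le\exp(-ck^{1-a})+C\delta^2$. Quadratic growth gives $|\tilde x^k-w^*|=O(\delta)$, and the claim follows. □

**Remark 1.** The proofs use the matrices only through Assumption 3.1. Under that assumption, both theorems also cover the ESG model of [1, Section 6].

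## 6. Lower bounds

Put $\bar c=\frac1m\sum_ic_i^+$. The condition $c_m^+>\bar c$ below says that the best outcome is overweighted. It holds for the Tversky–Kahneman weights used in [1]: for $m=4$ and weighting exponent $0.61$, one has $c_4^+\approx0.29$ and $\bar c=0.25$.

**Theorem 3.** *Let $m\ge2$, $c_m^+>\bar c$ and $\tau_2\ge m\bar c$. There is a two-asset instance satisfying the conditions of Lemma 1 whose only stationary point $w^*$ is a global minimizer with quadratic growth. Run Algorithm 1 on it with exact $y$-steps, from any starting point.*

*(i) For a constant $c>0$ depending only on the instance, and for all $k$,*

$$\min\{\operatorname{Err}_{k+1},\ \operatorname{Res}_{k+1},\ \|y^{k+1}-Gw^*\|\}\ge\frac c{1+\beta_k}.$$

*(ii) For every constant penalty, the primal and dual iterates are bounded and no cluster point is stationary.*

*(iii) If $\sum1/\beta_k=\infty$, the primal-dual sequence does not converge to a KKT point.*

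*Proof.* Take $r_j=(0,1)$, $\xi_{\rm init}=2$, $\xi_{\rm term}=m+2$ and $w_j^*=(j,1)$. Then $y=Gw$ lists the holdings of the second asset. On $X$ it ranges over all vectors of mean 1, and $Gw^*=\mathbf 1$. The function

$$Q(w)=\tau_1\|w\|_1+\tau_2\sum_j|w_{j+1,1}-w_{j,1}|$$

is convex, and it is differentiable at $w^*$.

Let $a$ have blocks $3^{-j}(2,1)$. For $u\in\ker E$, put $t_j=\mathbf 1^\top u_j$ and $t_{m+1}=0$. Then $t_1=0$ and $2u_{j,1}+u_{j,2}=3t_j-t_{j+1}$, so $a^\top u=0$. For a large $\Lambda$, the equation $Hw^*+\nabla Q(w^*)=\Lambda a$ defines a positive definite diagonal matrix $H$.

Let $x\in X$, $y=Gx$ and $\operatorname{osc}y=\max_jy_j-\min_jy_j$. Then $\sum_j|y_{j+1}-y_j|\ge\operatorname{osc}y\ge\max_jy_j-1$. Each $U_i$ is increasing, and $U_i'\le\rho c_i^+$ on $[1,\infty)$. Hence both $\Omega(y)-\Omega(\mathbf 1)$ and $v_y^\top(y-\mathbf 1)$, for $v_y\in\partial\Omega(y)$, are at least $-\rho m\bar c\operatorname{osc}y$. With $u=x-w^*$, convexity of $Q$ gives

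$$\Psi(x)-\Psi(w^*)\ge\tfrac12u^\top Hu+(\tau_2-\rho m\bar c)\operatorname{osc}y,\tag{6.1}$$

$$(Hx+M^\top v)^\top u\ge u^\top Hu\qquad\text{for all }v\in\partial g(Mx).\tag{6.2}$$

So quadratic growth holds, and no point other than $w^*$ is stationary. The point $w^*$ is stationary by Lemma 8.

(i) Suppose $y=y^{k+1}$ is near $\mathbf 1$, and let $\bar y$ be its mean. For small $t>0$, let $u^i$ be $t$ times the $i$th unit vector, minus $(t/m)\mathbf 1$. These vectors sum to zero. Compare $y$ with each $y+u^i$ in the subproblem and average:

$$\frac1m\sum_i\Omega(y+u^i)-\Omega(y)\ge-\tfrac12\beta_kt^2.$$

Replacing $y$ by $\bar y\mathbf 1$ changes the left side by at most $C\operatorname{osc}y$. After this replacement it equals $-\rho\bar y^{\rho-1}(c_m^+-\bar c)t+O(t^2)$. Choosing $t$ as a small multiple of $1/(1+\beta_k)$ gives

$$\operatorname{osc}y^{k+1}\ge c/(1+\beta_k).\tag{6.3}$$

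This bounds $\|y^{k+1}-\mathbf 1\|$ from below, and that bound is trivial when $y^{k+1}$ is not near $\mathbf 1$.

By (6.2), $\operatorname{Res}(z,w)\ge c\|y-\mathbf 1\|$. Applying (6.1) to the projection of $w$ onto $X$ gives $\operatorname{Err}(z,w)\ge c\operatorname{osc}y$ near $(Mw^*,w^*)$. Elsewhere $\operatorname{Err}$ is bounded away from zero, because it is continuous and coercive and has no other zero.

(ii) For constant $\beta$, Lemma 2 shows that $v^k$ is bounded. With $\zeta^k=\gamma\nu^k$, equation (5.3) and step 4 form a linear recursion with bounded input. Its homogeneous part is

$$(K+\gamma H)w'-E^\top\zeta'=Kw,\qquad\zeta'+Ew'=\zeta.$$

This gives $|w'|^2+\|\zeta'\|^2+\gamma w'^\top Hw'=\langle w,w'\rangle+\zeta^\top\zeta'$, so the norm cannot increase. Equal norms force $w'=0$ and $(w,\zeta)=(w',\zeta')$, whence $E^\top\zeta'=0$ and $\zeta'=0$. The homogeneous map is thus a strict contraction, and $(w^k,\nu^k)$ is bounded. So are $\lambda^k$ and $z^k$, by (5.1) and the definition of $v^k$. By (i), no cluster point is stationary.

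(iii) Suppose the sequence converges to a KKT point with multiplier $\lambda^*$. Let $f_\circ$ and $\lambda_\circ$ be the second-asset coordinates of $f$ and $\lambda_f$. Test the KKT equation with $u\in\ker E$ for which $Gu$ is a zero-sum vector with a single unit jump. This gives $\|\lambda_\circ^*\|_\infty\le\|\lambda_y^*\|_1=\rho m\bar c<\tau_2$.

Step 4 gives $Mw^k-z^k=o(\gamma_{k-1})$. Soft-thresholding then yields

$$\|f_\circ^{k+1}\|_\infty\le\max\{0,\ \|f_\circ^k\|_\infty+o(\gamma_{k-1})-c\gamma_k\}.$$

Since $\sum\gamma_k=\infty$, we have $f_\circ^k=0$ infinitely often. At those indices $\operatorname{osc}y^k=o(\gamma_{k-1})$, contradicting (6.3). □

Exact $y$-steps satisfy Assumption 5.1 of [1]. In this instance a KKT point exists and, for a constant penalty, $\{y^k\}$ is bounded. For rational exponents, $L_\beta$ is semialgebraic and hence a KL function. Part (ii) therefore contradicts Theorems 1 and 2 of [1]. Part (i) shows that the $O(1/\beta)$ bounds in Theorem 1 and the rates in Theorem 2(ii) and (iv) cannot be improved. Part (iii) explains why the multipliers are averaged in Theorem 2(iii).

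**Corollary 1.** *For a positive nondecreasing sequence $\{\beta_k\}$, the following are equivalent.*

*(a) For every instance satisfying the conditions of Lemma 1 and every starting point, Algorithm 1 with exact $y$-steps has bounded primal iterates with only stationary cluster points.*

*(b) $\beta_k\to\infty$ and $\sum1/\beta_k=\infty$.*

*Proof.* Theorem 2(i) shows that (b) implies (a). Theorem 3(i) shows that (a) fails for bounded penalties.

Suppose $\Gamma=\sum\gamma_k<\infty$. Take $n=3$, $r_j=(0,0,1)$, $H=I$ and $\xi_{\rm term}\ne\xi_{\rm init}$. Let $u$ have all blocks equal to $(1,-1,0)$. Then $Eu$, $Fu$ and $Gu$ vanish, and $Ku=u$. Every stationary point satisfies $|u^\top w|\le2m\tau_1$. By (5.3), the numbers $t_k=u^\top w^k+2m\tau_1$ satisfy $(1+\gamma_k)t_{k+1}\ge t_k$. If $t_0>4m\tau_1e^\Gamma$, then $\inf_kt_k>4m\tau_1$, and no cluster point is stationary. □

## 7. Conclusion

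Concave kinks created by probability weighting can prevent the fixed-penalty ADMM of [1] from converging. Under Assumptions 3.1 and 4.1, its worst-case asymptotic accuracy has exact order $1/\beta$. Among nondecreasing penalties, stationarity is guaranteed precisely when the penalty diverges and its reciprocals are not summable.

Stationarity here is meant in the Clarke sense, as in [1], and we do not claim local minimality. The constants depend on the instance and are not explicit. We do not know whether square summability is necessary for whole-sequence convergence in this model.

## References

1. Q. Wang, K. Zhu, Y. Guo, L. Yang, Z. Wu, An efficient ADMM for multi-period sparse behavioral portfolio optimization based on cumulative prospect theory, *J. Ind. Manag. Optim.*, **22** (2026), 1726–1757.
2. A. Tversky, D. Kahneman, Advances in prospect theory: Cumulative representation of uncertainty, *J. Risk Uncertain.*, **5** (1992), 297–323.
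3. S. Corsaro, V. De Simone, Z. Marino, Fused lasso approach in portfolio selection, *Ann. Oper. Res.*, **299** (2021), 47–59.
4. X. Cui, R. Jiang, Y. Shi, R. Xiao, Y. Yan, Decision making under cumulative prospect theory: An alternating direction method of multipliers, *INFORMS J. Comput.*, **37**, 856–873; arXiv:2210.02626.
5. G. Li, T. K. Pong, Global convergence of splitting methods for nonconvex composite optimization, *SIAM J. Optim.*, **25** (2015), 2434–2460.
6. Y. Wang, W. Yin, J. Zeng, Global convergence of ADMM in nonconvex nonsmooth optimization, *J. Sci. Comput.*, **78** (2019), 29–63.
7. H. Lin, J. Yang, S. Chen, S. Ma, Fixed-parameter ADMM for nonconvex nonsmooth optimization, arXiv:2612.33172, 2026.
8. G. Yuan, ADMM for nonconvex optimization under minimal continuity assumption, arXiv:2405.03233, 2024.
9. J. Guo, X. Wang, X. Xiao, Dynamical convergence analysis for nonconvex linearized proximal ADMM algorithms, arXiv:2309.07008, 2023.
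10. M. Benaïm, J. Hofbauer, S. Sorin, Stochastic approximations and differential inclusions, *SIAM J. Control Optim.*, **44** (2005), 328–348.
11. D. Davis, D. Drusvyatskiy, S. Kakade, J. D. Lee, Stochastic subgradient method converges on tame functions, *Found. Comput. Math.*, **20** (2020), 119–154.
12. C. Josz, L. Lai, Global stability of first-order methods for coercive tame functions, *Math. Program.*, **207** (2024), 551–576.
13. L. Lai, M. Song, On the diameter of subgradient sequences in o-minimal structures, arXiv:2511.06868, 2025.
14. E. Chzhen, S. Schechtman, On convergence rates of subgradient descent on semialgebraic functions, arXiv:2604.17060, 2026.
15. P.-A. Absil, R. Mahony, B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, *SIAM J. Optim.*, **16** (2005), 531–547.
16. S. Łojasiewicz, Une propriété topologique des sous-ensembles analytiques réels, in: *Les Équations aux Dérivées Partielles*, CNRS, Paris, 1963, 87–89.
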